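# On the Expressive Power of Nonlinear Distances and Spectra

Claude

*Autonomous unpublished manuscript*

## Abstract

Spectral invariant Graph Neural Networks (GNNs) encode the shortest-path and resistance distances, and they are bounded by 3-WL (Zhang, Zhao and Maron, 2024). These two distances are the cases $p=1$ and $p=2$ of the $\ell_p$ flow metrics $d_p$. Likewise, the Laplacian is the case $q=2$ of the $q$-Laplacians. We determine how far the two results extend along these families.

On graphs with $m$ edges, the best factor within which spectral invariant GNNs approximate $d_p$ is $m^{\Theta(\theta(p))}$, where $\theta(p)$ is the distance from $1/p$ to $\{1,1/2\}$. For every finite $p\notin\{1,2\}$, even 3-WL fails to determine $d_p$. More generally, Ohm's law is the only resistor law bounded by 3-WL. On the other hand, 3-WL approximates every $d_p$ within an absolute constant, and 4-WL determines it. For spectra no such ceiling exists: for every $q\in(1,\infty)\setminus\{2\}$, the $q$-Laplacian spectrum requires a WL dimension linear in the number of vertices.

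| Feature | EPWL | 3-WL | 4-WL |
|---|---|---|---|
| $d_1,d_2$ (known) | exact | exact | exact |
| $d_p$, any other finite $p$ | factor $m^{\Theta(\theta(p))}$ | inexact, factor $O(1)$ | exact |
| Any nonlinear resistor law | inexact | inexact | exact |
| $q$-Laplacian spectrum, $q\ne2$ | inexact | inexact | inexact, as is $o(n)$-WL |

*Table 1. What each test determines about the features studied in this paper.*

## 1 Introduction

Distances and eigenspaces are standard sources of positional information for GNNs and Graph Transformers. Zhang, Zhao and Maron (2024), henceforth ZZM, analyzed both through one color refinement algorithm, EPWL. They proved that EPWL subsumes the shortest-path and resistance distances, among others (their Theorem 5.1), and that it is bounded by 3-WL (Corollary 4.5). They also showed that eigenspace projections add nothing to higher-order GNNs (Proposition 6.7).

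These features solve optimization problems. The shortest-path distance minimizes the $\ell_1$ norm of a unit flow, and the resistance distance minimizes its squared $\ell_2$ norm. Laplacian eigenvalues are the critical values of a ratio of squared $\ell_2$ norms. Since EPWL captures two quite different exponents, one might expect it to capture the exponents between them, at least approximately. One might also expect the 3-WL bound to be independent of the norm.

**Current work.** We show that both expectations are false, and we pair each lower bound with an upper bound.

Our first result is a polynomial lower bound for EPWL. For every finite $p\notin\{1,2\}$, two vertex pairs with the same EPWL color can have flow distances that differ by a power of the graph size. The exponent is optimal up to an absolute factor, uniformly in $p$.

We then turn to 3-WL. One pair of 16-vertex graphs breaks the 3-WL bound for all these exponents at once, and a related construction breaks it for every nonlinear current–voltage law. Unlike the first separation, the separation for $d_p$ cannot be amplified: we prove that the 3-WL color of a pair determines $d_p$ within a factor that depends on neither the graph nor $p$.

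Finally, we consider nonlinear spectra. For every $k$, we construct graphs on $O(k)$ vertices that $k$-WL cannot distinguish but an extreme $q$-Laplacian eigenvalue can. Two pairs of graphs cover all $q\neq2$. Table 1 summarizes the results.

## 2 Related Models

### 2.1 Spectral invariant GNNs

Rattan and Seppelt (2023) and Arvind et al. (2024) placed invariants of eigenspace projections strictly below 3-WL. Gai et al. (2025) characterized EPWL for the adjacency matrix by homomorphism counts. Black et al. (2024) and Flora et al. (2026) compared encodings derived from the linear Laplacian. Hordan, Dym and Seppelt (2026) showed that every $k$-WL test is incomplete even on graphs with simple spectrum. These works concern linear operators and the ability to distinguish graphs. We study nonlinear features, and we also measure how far apart they can be on indistinguishable inputs.

### 2.2 Nonlinear distances and spectra

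**Flow metrics.** The $p$-resistance $d_p^p$ was studied in graph learning by Alamgir and von Luxburg (2011). Kalman and Krauthgamer (2021) developed the theory of $d_p$. They showed that a star–triangle transform exists only for $p\in\{1,2,\infty\}$, which is the closest earlier classification of exponents that we know. Ollivier–Ricci curvature, another feature defined by optimization, is known to separate the two graphs in our Theorem 5.1 (Southern et al., 2023). To our knowledge, $d_p$ has not been placed in the WL hierarchy for any finite $p\notin\{1,2\}$.

**The $q$-Laplacian.** Following Bühler and Hein (2009), Maskey et al. (2022) proposed positional encodings based on the $q$-Laplacian. They proved a separation from 1-WL and asked for cases in which these encodings are more expressive than the usual ones. Theorem 6.1 gives a separation from every $k$-WL using one eigenvalue.

## 3 Preliminaries

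Graphs are finite, simple and connected, with $n$ vertices and $m$ edges. We write $A$, $D$, $L$ and $\hat L$ for the adjacency, degree, Laplacian and normalized Laplacian matrices.

**Color refinement.** For $M\in\{A,L,\hat L\}$ with spectral decomposition $M=\sum_\lambda\lambda P_\lambda$, let $\mathcal P^M(u,v)$ be the list of pairs $(\lambda,P_\lambda(u,v))$. EPWL starts from a constant coloring and iterates
$$\chi(u)\leftarrow\big(\chi(u),\{\!\{(\chi(v),\mathcal P^M(u,v)):v\in V\}\!\}\big).$$
We take $M=\hat L$ unless stated otherwise. The *EPWL color of a pair* $(s,t)$ is $(\chi(s),\chi(t),\mathcal P^M(s,t))$, with $\chi$ stable. Replacing $\mathcal P^M$ by a distance gives GD-WL (Zhang et al., 2023).

As in ZZM, $k$-WL denotes the test equivalent to the bijective $k$-pebble game (Hella, 1996). Thus 3-WL is 2-FWL, and it does not distinguish strongly regular graphs with equal parameters. The $k$-WL color of a pair $(s,t)$ is the stable color of $(s,t,\dots,t)$.

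**Flow metrics.** For $1\le p<\infty$, let $d_p(s,t)$ be the least $\ell_p$ norm of a unit flow from $s$ to $t$. Then $d_1$ is the shortest-path distance and $d_2^2$ is the resistance distance. For $p>1$, put $q=p/(p-1)$. Duality gives
$$d_p(s,t)=\max_{f\text{ nonconstant}}\frac{f(s)-f(t)}{\|\nabla f\|},\qquad \|\nabla f\|^q=\mathcal E_q(f):=\sum_{uv\in E}|f(u)-f(v)|^q$$
(Kalman and Krauthgamer, 2021, Claim 2.3). We call $d_p(s,t)^{-q}$ the *capacity*. It is the least energy of a function with $f(s)-f(t)=1$.

**Approximation gap.** For a test $\mathsf T$, let $\mathsf{gap}_{\mathsf T}(p,m)$ be the largest ratio $d_p^G(s,t)/d_p^H(s',t')$. Here $G$ and $H$ have at most $m$ edges, and $(s,t)$ and $(s',t')$ are pairs of distinct vertices with the same $\mathsf T$-color. This is the best factor within which a function of the color can bound $d_p$ from below.

**Resistor laws.** A *resistor law* is an odd increasing homeomorphism $\iota:\mathbb R\to\mathbb R$, giving the current through an edge as a function of the voltage. Its energy $\Psi(y)=\int_0^y\iota$ is even and strictly convex. For $U>0$ and $s\ne t$, define
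$$C^{\iota,U}(s,t)=\min\Big\{\sum_{uv\in E}\Psi(f(u)-f(v)):\ f(s)=U,\ f(t)=-U\Big\},$$
and set $C^{\iota,U}(s,s)=0$. The power law $\Psi(y)=|y|^q$ gives $C^{\iota,U}=(2U/d_p)^q$ on distinct vertices.

## 4 Flow Metrics and Eigenspace Projections

We first ask how much of $d_p$ a spectral invariant GNN can recover. Put
$$\theta(p)=\min\{1-1/p,\ |1/p-1/2|\}.$$

**Theorem 4.1.** *There is an absolute constant $c>0$ such that, for all $1\le p<\infty$ and $m\ge1$,*
$$c\,m^{c\,\theta(p)}\le \mathsf{gap}_{\mathrm{EPWL}}(p,m)\le m^{\theta(p)}.$$
*The lower bound holds even if EPWL receives the projections of $A$, $L$ and $\hat L$ together.*

The proof is in Appendix A.2. We construct two small networks with the same linear response at every frequency but different capacities. Recursive substitution preserves the equality of responses and multiplies the ratio of capacities. We then arrange copies of both networks so that message passing cannot detect the arrangement.

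The upper bound uses only $d_1$ and $d_2$. Thus all the remaining spectral information, with any number of layers, improves the exponent by at most a constant factor.

**Remark 4.2.** The construction also quantifies the gap between EPWL and the Subgraph GNNs that bound it in ZZM. Consider the $d_p$-diameter of the set of vertices of maximum degree. It differs by a factor $\Omega(m^{c\theta(p)})$ between our EPWL-equivalent graphs. Yet the basic subgraph test SWL, which runs 1-WL with each vertex marked in turn, determines it within a factor of 2 (Appendix A.1).

## 5 Flow Metrics and Higher-Order GNNs

### 5.1 The 3-WL bound forces linearity

The rook's graph $K_4\square K_4$ and the Shrikhande graph are strongly regular with parameters $(16,6,2,2)$. Neither 3-WL nor EPWL distinguishes them.

**Theorem 5.1.** *Let $p\in(1,\infty)\setminus\{2\}$. The $d_p$-distance between adjacent vertices of the rook's graph differs from every $d_p$-distance in the Shrikhande graph.*

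The failure of the 3-WL bound is not specific to power laws.

**Theorem 5.2.** *Let $\iota$ be a resistor law. GD-WL with the feature $C^{\iota,U}$ is bounded by 3-WL for every $U>0$ if and only if $\iota$ is linear.*

Both theorems are proved in Appendix A.3. For the second, we build 3-WL-equivalent networks whose energies differ by a multiple of the defect of $\Psi$ in the parallelogram law, up to an arbitrarily small error.

### 5.2 Upper bounds

One more level of the hierarchy handles all laws.

**Proposition 5.3.** *The 4-WL color of $(s,t)$ determines $C^{\iota,U}(s,t)$ for every $\iota$ and $U$. In particular, it determines every $d_p(s,t)$.*

It remains to decide whether Theorem 5.1 can be amplified into a polynomial gap, as happened for EPWL. It cannot.

**Theorem 5.4.** *For all $1\le p<\infty$ and all $m$, we have $\mathsf{gap}_{3\text{-}\mathrm{WL}}(p,m)\le514$.*

The proof is in Appendix A.4. An optimal potential depends jointly on both terminals, whereas 3-WL has direct access only to potentials defined from one terminal. We average the optimal potential into a pseudometric that is constant on 3-WL colors. A cutoff and chaining argument in this pseudometric shows that a potential defined from one of the two terminals is within a constant factor of optimal.

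**Implications.** Combining Theorem 5.1 and Proposition 5.3 with the results of ZZM gives a classification.

**Corollary 5.5.** *For $1\le p<\infty$, GD-WL with $d_p$ is bounded by 4-WL. Moreover, the following are equivalent: (i) it is bounded by EPWL; (ii) it is bounded by 3-WL; (iii) $p\in\{1,2\}$.*

For any other finite $p$, supplying $d_p$ to a network with the power of 3-WL, such as PPGN, strictly increases its expressive power. Supplying eigenspace projections does not.

## 6 Nonlinear Spectra

Write $x^{\langle a\rangle}=\operatorname{sgn}(x)|x|^a$. For $1<q<\infty$, a number $\lambda$ is a *$q$-eigenvalue* of a graph if some $f\ne0$ satisfies
$$\sum_{v\sim u}(f(u)-f(v))^{\langle q-1\rangle}=\lambda f(u)^{\langle q-1\rangle}\quad\text{for all }u.$$
For $q=2$ these are the Laplacian eigenvalues, which 3-WL determines.

**Theorem 6.1.** *For every $k\ge2$, there are $k$-WL-equivalent 23-regular graphs $G$ and $H$ on $n=O(k)$ vertices, with connected complements, such that:*

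*(a) for every $q>2$, the number $28\cdot2^{q-2}$ is a $q$-eigenvalue of $G$, and every $q$-eigenvalue of $H$ is smaller;*

*(b) for every $1<q<2$, the number $(n-28)2^{q-2}$ is a positive $q$-eigenvalue of $\overline G$, and every positive $q$-eigenvalue of $\overline H$ is larger.*

The proof is in Appendix A.5. An extreme $q$-eigenvalue detects whether the corresponding linear eigenspace contains a $\pm1$ vector. We design Fürer graphs in which this depends on the parity of the twist.

**Discussion.** Since $n$-WL identifies every graph on $n$ vertices, the linear dimension is optimal. Corollary 4.5 and Proposition 6.7 of ZZM therefore have no analogue for any $q\in(1,\infty)\setminus\{2\}$, at any fixed level of the hierarchy. This is a statement about exact eigenvalues and does not provide an efficient way to compute them.

## 7 Conclusion

Among finite exponents, the distance theorem for spectral invariant GNNs holds only at $p=1$ and $p=2$, and it fails polynomially elsewhere. The 3-WL bound also fails at every other finite exponent, though only by a constant factor, and 4-WL restores it. For nonlinear spectra, no sublinear WL dimension suffices.

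**Open questions.** Theorem 4.1 determines the exponent only up to an absolute factor, and we have not optimized the constant in Theorem 5.4. We do not know whether the pair colors of Subgraph GNNs approximate $d_p$ within a constant. Theorem 6.1 also leaves open the WL dimension of the smallest positive $q$-eigenvalue for $q>2$.

## References

- Alamgir, M. and von Luxburg, U. Phase transition in the family of $p$-resistances. *NeurIPS*, 2011.
- Arvind, V., Fuhlbrück, F., Köbler, J. and Verbitsky, O. On a hierarchy of spectral invariants for graphs. *STACS*, 2024.
- Bednorz, W. A theorem on majorizing measures. *Ann. Probab.*, 2006.
- Black, M., Wan, Z., Mishne, G., Nayyeri, A. and Wang, Y. Comparing graph transformers via positional encodings. *ICML*, 2024.
- Bollobás, B. The isoperimetric number of random regular graphs. *European J. Combin.*, 1988.
- Bühler, T. and Hein, M. Spectral clustering based on the graph $p$-Laplacian. *ICML*, 2009.
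- Cai, J.-Y., Fürer, M. and Immerman, N. An optimal lower bound on the number of variables for graph identification. *Combinatorica*, 1992.
- Chen, G. and Ponomarenko, I. *Lectures on Coherent Configurations*. 2019.
- Flora, J., Black, M., Wong, W.-K. and Nayyeri, A. Understanding truncated positional encodings for graph neural networks. arXiv:2606.13671, 2026.
- Fürer, M. Weisfeiler–Lehman refinement requires at least a linear number of iterations. *ICALP*, 2001.
- Gai, J., Du, Y., Zhang, B., Maron, H. and Wang, L. Homomorphism expressivity of spectral invariant graph neural networks. *ICLR*, 2025.
- Garsia, A., Rodemich, E. and Rumsey, H. A real variable lemma and the continuity of paths of some Gaussian processes. *Indiana Univ. Math. J.*, 1970.
- Grohe, M., Kersting, K., Mladenov, M. and Selman, E. Dimension reduction via colour refinement. *ESA*, 2014.
- Grohe, M. and Marx, D. On tree width, bramble size, and expansion. *J. Combin. Theory B*, 2009.
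- Hella, L. Logical hierarchies in PTIME. *Inform. and Comput.*, 1996.
- Hordan, S., Dym, N. and Seppelt, T. Weisfeiler–Leman is incomplete on simple spectrum graphs, so canonicalize them. arXiv:2605.23446, 2026.
- Kalman, L. and Krauthgamer, R. Flow metrics on graphs. arXiv:2112.06916, 2021.
- Maskey, S., Parviz, A., Thiessen, M., Stärk, H., Sadikaj, Y. and Maron, H. Generalized Laplacian positional encoding for graph representation learning. arXiv:2210.15956, 2022.
- Rattan, G. and Seppelt, T. Weisfeiler–Leman and graph spectra. *SODA*, 2023.
- Seymour, P. and Thomas, R. Graph searching and a min-max theorem for tree-width. *J. Combin. Theory B*, 1993.
- Southern, J., Wayland, J., Bronstein, M. and Rieck, B. Curvature filtrations for graph generative model evaluation. *NeurIPS*, 2023.
- Zhang, B., Luo, S., Wang, L. and He, D. Rethinking the expressive power of GNNs via graph biconnectivity. *ICLR*, 2023.
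- Zhang, B., Zhao, L. and Maron, H. On the expressive power of spectral invariant graph neural networks. *ICML*, 2024.
- Zhang, D. Homological eigenvalues of graph $p$-Laplacians. arXiv:2110.06054, 2021.

## A Proofs

Appendix A.1 collects basic tools and proves Proposition 5.3. The remaining subsections prove the theorems in the order stated.

### A.1 Preliminary

By convexity, $f$ minimizes the $\Psi$-energy for given terminal values exactly when it satisfies Kirchhoff's law $\sum_{v\sim u}\iota(f(u)-f(v))=0$ at every other vertex. For $a,b>0$, differentiation gives the series rule
$$\min_x\ \big(a|1-x|^q+b|x|^q\big)=(a^{1-p}+b^{1-p})^{1-q}.\tag{1}$$

A partition of $V$ is *equitable* if, for any cells $P$ and $Q$, all vertices of $P$ have equally many neighbors in $Q$. The next lemma is the standard averaging argument, used for linear programs by Grohe et al. (2014).

**Lemma A.1.** *Averaging $f$ over the cells of an equitable partition does not increase its $\Psi$-energy.*

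*Proof.* A uniformly random edge between two distinct cells has a uniformly distributed endpoint in each, so Jensen's inequality applies to these edges. Edges within a cell contribute zero after averaging. ∎

*Proof of Proposition 5.3.* Run 1-WL with $s$ and $t$ marked. This produces an equitable partition in which both are singletons. By Lemma A.1, $C^{\iota,U}(s,t)$ depends only on the numbers of edges between cells. The 4-WL color determines these numbers, since two pebbles can stay on $s,t$ while the other two simulate 1-WL. ∎

*Proof of the factor 2 in Remark 4.2.* Let $p>1$ and let $T$ be the set of vertices of maximum degree. For $s\in T$, put $e(s)=\max_f(f(s)-\operatorname{avg}_Tf)/\|\nabla f\|$. By Lemma A.1, 1-WL with $s$ marked determines $e(s)$. We have $e(s)\le\max_{t\in T}d_p(s,t)$ and $d_p(s,t)\le e(s)+e(t)$. So the diameter of $T$ lies between $\max e$ and $2\max e$. For $p=1$, marking $s$ determines all distances from $s$. ∎

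### A.2 Proof of Theorem 4.1

**Upper bound.** The EPWL color of a pair determines $d_1$ and $d_2$ (ZZM, Appendix A.4). For $p\le p'$, comparison of norms gives $d_{p'}\le d_p\le m^{1/p-1/p'}d_{p'}$. The color therefore confines $d_p$ to an interval whose endpoints have ratio $m^{\theta(p)}$.

The lower bound is trivial for $p\in\{1,2\}$, so assume otherwise.

**Gadgets.** The *fan* with list $(i_1,\dots,i_8)$ is a multigraph with terminals $s,t$ and eight centers. Center $j$ has $i_j$ edges to $s$ and $4-i_j$ edges to $t$. We use the lists
$$\alpha:(0,2,2,2,2,2,2,4),\qquad\beta:(1,1,1,1,3,3,3,3).$$
These fans come from merging the outer vertices of the even and odd degree-4 gadgets of Cai, Fürer and Immerman (1992). Both lists satisfy
$$\textstyle\sum i_j=16,\qquad\sum i_j^2=40,\qquad\sum i_j(4-i_j)=24.\tag{2}$$

Let $\alpha_0=\beta_0$ be the path with two edges, with its ends as terminals. Obtain $\alpha_{k+1}$ by replacing each edge of the fan $\alpha$ by $\alpha_k$, and define $\beta_{k+1}$ likewise. Each of $\alpha_k,\beta_k$ is a simple graph with $2\cdot32^k$ edges. Each has an involutive automorphism exchanging its terminals, which we fix and call the *swap*.

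Replacing every edge by a gadget of capacity $\kappa$ multiplies the capacity by $\kappa$. By (1), the two fans have capacities $12\cdot2^{1-q}$ and $8(1+3^{1-p})^{1-q}$. The second divided by the first is $\exp(\varphi(1)-\varphi(p-1))$, where
$$\varphi(r)=r^{-1}\ln\cosh(r\ln\sqrt3).$$
Since $\ln\cosh$ is strictly convex and vanishes at $0$, we have $\varphi'>0$. So the terminal distances of $\alpha_k$ and $\beta_k$ are, in some order, numbers $\rho\le\rho'$ with
$$\rho'/\rho=32^{k\gamma(p)},\qquad\gamma(p)=\frac{|\varphi(p-1)-\varphi(1)|}{q\ln32}\in(0,1).$$
Call the corresponding gadgets *short* and *long*.

The ratio $\gamma(p)/\theta(p)$ is positive and continuous on $(1,2)\cup(2,\infty)$. After multiplication by $\ln32$, its limits at $1$, $2$ and $\infty$ are $\varphi(1)$, $2\varphi'(1)$ and $2\ln(3/2)$. All three are positive, so $\gamma(p)\ge c\,\theta(p)$ for an absolute $c>0$.

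**The graphs.** Start from $K_6$, whose vertices we call *branch vertices*. Replace the edges of a 2-factor by short gadgets and the other nine edges by long gadgets. Let $G$ use a 6-cycle as the 2-factor, and let $H$ use two triangles. Both graphs have $30\cdot32^k$ edges, and their branch vertices are exactly their vertices of maximum degree.

In $G$, any two branch vertices are at distance at most $3\rho$. In $H$, give potential 1 to one triangle and its gadgets, give 0 to the other, and extend optimally over the long gadgets. The energy is $9(\rho')^{-q}$, so branch vertices in different triangles are at distance at least $\rho'/9$.

It remains to show that all pairs of distinct branch vertices in $G$ and $H$ have the same EPWL color. This gives a gap of at least $32^{k\gamma(p)}/27$. Taking the largest $k$ with $30\cdot32^k\le m$, and decreasing $c$, then proves the theorem.

**Equal responses.** Work over the field $\mathbb R(\xi,\eta)$ with $K=\xi I+\eta D-A$. Every principal submatrix of $K$ is invertible, since its determinant is monic in $\xi$. The *response* of a gadget is the Schur complement of $K$ on the terminals, with the two terminal summands $\xi$ omitted. By the swap, it has the form $\left(\begin{smallmatrix}a&-b\\-b&a\end{smallmatrix}\right)$.

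Suppose that every edge of a multigraph $Y$ is replaced by a gadget with response $(a,b)$. Eliminating the gadget interiors from $K$ leaves $\xi I+aD_Y-bA_Y$. By (2), either fan then has response
$$\Big(16a-\frac{40b^2}{\xi+4a},\ \frac{24b^2}{\xi+4a}\Big).$$
By induction, $\alpha_k$ and $\beta_k$ have the same response $(a,b)$. In both $G$ and $H$, the Schur complement on the branch vertices is therefore $S=(\xi+5a+b)I-bJ$, where $J$ is the all-ones matrix. Block inversion gives
$$K^{-1}(u,v)=Z(u,v)+h_u^\top S^{-1}h_v.\tag{3}$$
Here $Z$ is the inverse of the interior block, extended by zero. It vanishes unless $u$ and $v$ are interior to the same gadget. For a branch vertex, $h_u=e_u$. For a vertex inside the gadget on $ij$, the vector $h_u$ is a combination of $e_i$ and $e_j$ whose coefficients depend only on the gadget type and the position of $u$.

**Equal colors.** Give all branch vertices one label. Label every other vertex by its gadget type and its position up to the swap. Labels determine degrees and the entries $K^{-1}(u,u)$, and each label occurs equally often in $G$ and $H$. We claim that
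$$\{\!\{(\operatorname{label}(v),K^{-1}(u,v)):v\in V\}\!\}$$
depends only on the label of $u$, across both graphs.

Let $u$ lie inside the gadget on $ij$, oriented so that $u$ occupies a fixed representative position. The matrix $S^{-1}$ is a combination of $I$ and $J$. By (3), the contributions of this gadget and of the branch vertices depend only on the label of $u$. The contribution of any other gadget depends in addition only on its type and on whether it meets $i$, $j$ or neither. The number of gadgets of each such kind is fixed by the type of $ij$, because the short gadgets form a 2-factor. The same argument applies when $u$ is a branch vertex. This proves the claim.

Now specialize to $\eta=0$, to $\eta=1$, and to $\xi=0$. Together with the degrees of $u$ and $v$, the entry $K^{-1}(u,v)$ yields the $(u,v)$ entries of the resolvents of $A$, $L$ and $\hat L$, respectively. Taking traces shows that $G$ and $H$ are cospectral for all three matrices. Partial fractions then recover each $\mathcal P^M(u,v)$.

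By the claim and induction on the rounds, the EPWL color of a vertex depends only on its label. Finally, $K^{-1}$ takes a single value on all pairs of distinct branch vertices. ∎

### A.3 Proofs of Theorems 5.1 and 5.2

Realize both strongly regular graphs on $\mathbb Z_4^2$. In the rook's graph, distinct vertices are adjacent when they share a coordinate. In the Shrikhande graph, they are adjacent when their difference is $\pm(1,0)$, $\pm(0,1)$ or $\pm(1,1)$. Both graphs are edge-transitive and satisfy $A^2=4I+2J$.

*Proof of Theorem 5.1.* We compare the least values of $\mathcal E_q$ subject to $f(s)=1$ and $f(t)=-1$. Put $\tau=q-1$ and $b=2+2^\tau$. Let $F_a(x)=|1-x|^q+a|x|^q$, so that (1) gives $g(a):=\min F_a=(1+a^{-1/\tau})^{-\tau}$.

In the rook's graph, take $s=(0,0)$ and $t=(0,1)$. For $i\ne0$, assign $x$ to $(i,0)$ and $-x$ to $(i,1)$. Assign 0 to the remaining vertices. Kirchhoff's law holds at the vertices with value 0. It holds at the other nonterminals when $x$ minimizes $F_b$. Hence the least energy is
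$$E_{\rm R}=2^q+4+6g(b).$$

In the Shrikhande graph, take $s=(0,0)$ and $t=(1,1)$, and assign:

- $x$ to $(3,3)$ and $-x$ to $(2,2)$;
- $y$ to $(3,0),(0,3)$ and $-y$ to $(2,1),(1,2)$;
- 0 to the remaining eight vertices.

Around each of these eight vertices, the nonzero values occur in opposite pairs. Minimizing over $x$ and $y$ enforces Kirchhoff's law at the other nonterminals. Hence
$$E_{\rm S}=2^q+4+\min_{x,y}\big(2F_b(x)+4F_4(y)+4|x-y|^q\big).$$

If $q>2$, then $b>4$. Taking $x=y$ to be the positive minimizer of $F_b$ gives $E_{\rm S}<E_{\rm R}$. If $q<2$, then $b<4$ and $g(4)>g(b)$. Dropping the last term gives $E_{\rm S}>E_{\rm R}$.

A nonadjacent pair has energy at most 12, as we see by assigning 0 to all other vertices. So it suffices to prove $E_{\rm R}>12$.

If $\tau\le1$, then $b\ge4^\tau$, so $g(b)\ge(4/5)^\tau$. The AM–GM inequality gives
$$E_{\rm R}-4\ge2\cdot2^\tau+6(4/5)^\tau\ge8(128/125)^{\tau/4}>8.$$
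If $\tau\ge1$, then $b>2^\tau$ gives $g(b)>(2/3)^\tau$, and
$$E_{\rm R}-4>4\cdot2^{\tau-1}+4(2/3)^{\tau-1}\ge8(4/3)^{(\tau-1)/2}\ge8.\qquad∎$$

*Proof of Theorem 5.2.* If $\iota$ is linear, then $C^{\iota,U}$ is a function of $d_2$, and the bound of ZZM applies. Suppose that $\iota$ is not linear. Define
$$\Delta=\Psi(x+y)+\Psi(x-y)-2\Psi(x)-2\Psi(y),\qquad\Sigma=\Psi(x+y)-\Psi(x)-\Psi(y).$$
If $\Delta$ vanished for all $x>y>0$ with rational ratio, it would vanish for all $x\ge y\ge0$ by continuity. Induction would give $\Psi(ky)=k^2\Psi(y)$ for all integers $k$, so $\Psi$ would be quadratic. We can therefore fix $x=2ih$ and $y=2jh$, with integers $i>j\ge1$ and a real $h>0$, such that $\Delta\ne0$. Strict convexity gives $\Sigma>0$. Put $l=2i+1$ and define $U>0$ by
$$\iota(U-lh)=5\iota(lh)+\iota(h).\tag{4}$$

**The networks.** For either strongly regular graph $\Gamma$, construct $\Gamma[M,N]$ from a hub $z$ and one *port* for each vertex of $\Gamma$.

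1. Join each port to $z$ by $M$ internally disjoint paths of length two.
2. For each $v\in V_\Gamma$, add a *chain* with levels $1,\dots,l$. Odd levels have $N$ vertices and even levels have one. Join consecutive levels completely, treating $z$ as level 0. Join level $l$ completely to the six ports adjacent to $v$ in $\Gamma$.
3. For each ordered adjacent pair $(u,v)$ of $\Gamma$, join level $2i$ of chain $u$ to level $2j$ of chain $v$.

Every vertex other than $z$ is a vertex of $\Gamma$ together with a label. Adjacency depends only on the labels and on equality and adjacency in $\Gamma$. Duplicator's strategy in the 3-pebble game therefore lifts, so the two networks are 3-WL-equivalent.

**Energy between ports.** Fix distinct ports $s,t$ and put $w=A(e_s-e_t)$. The vector $w$ takes each of the values $\pm1$ four times and is zero elsewhere. Moreover, $Aw=4(e_s-e_t)$.

Define $f^*$ to be $U$ at $s$, $-U$ at $t$, and 0 at the other ports and at $z$. Extend it linearly along the paths of step 1. Give level $r$ of chain $v$ the value $rh\,w(v)$.

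On the edges of step 1, $f^*$ attains the least possible energy $4M\Psi(U/2)$. On the edges of step 2, it satisfies Kirchhoff's law:

- below level $l$, because consecutive differences are equal;
- at level $l$, by (4) if $w(v)\ne0$, and by oddness of $\iota$ otherwise;
- at the other ports, because $Aw$ vanishes there;
- at $z$, because $\sum_vw(v)=0$.

By Jensen's inequality, we may restrict to functions that are constant on each level of each chain. The energy of step 2 is then $NE_1(f)$, where $E_1$ is a coercive, strictly convex function of a fixed number of variables. Its unique minimizer is $f^*$. The value $E_1(f^*)$ is the same for all pairs of ports in both graphs, since $s$ and $t$ always have two common neighbors in $\Gamma$.

Let $W\ge0$ be the energy of step 3. A minimizer of $NE_1+W$ satisfies $E_1(f)\le E_1(f^*)+W(f^*)/N$, so it converges to $f^*$ as $N\to\infty$. Using $f^*$ for the upper bound and minimizing step 1 separately for the lower bound, we get
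$$C^{\iota,U}(s,t)=4M\Psi(U/2)+NE_1(f^*)+W(f^*)+o(1)\tag{5}$$
as $N\to\infty$, uniformly in $M$.

Let $a$ and $b$ count the edges $uv$ of $\Gamma$ with $w(u)w(v)=1$ and $-1$, respectively. Then
$$\begin{aligned}W(f^*)&=2a\Psi(x-y)+2b\Psi(x+y)+(48-2a-2b)(\Psi(x)+\Psi(y))\\&=48(\Psi(x)+\Psi(y))+2a\Delta+2(b-a)\Sigma.\end{aligned}$$
Counting edges in the coordinates above gives:

| Pair $s,t$ | $(a,b)$ | $2a\Delta+2(b-a)\Sigma$ |
|---|---|---|
| rook's graph, adjacent | $(6,10)$ | $12\Delta+8\Sigma$ |
| rook's graph, nonadjacent | $(4,4)$ | $8\Delta$ |
| Shrikhande graph, adjacent | $(4,8)$ | $8\Delta+8\Sigma$ |

The third value differs from the first two. Fix $N$ so large that, for every $M$, the corresponding value of (5) differs from the value of every pair of ports in the rook's network.

**Other pairs.** A port and the hub have energy at least $2M\Psi(U)$, and $2\Psi(U)>4\Psi(U/2)$. Every remaining pair contains a vertex whose degree is bounded independently of $M$. Its energy is at most that degree times $\Psi(2U)$.

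For large $M$, some value of $C^{\iota,U}$ thus occurs in the Shrikhande network and nowhere in the rook's network. One round of GD-WL distinguishes them. ∎

### A.4 Proof of Theorem 5.4

The case $p=1$ is known, so let $p>1$. We use the fact that the stable 3-WL colors of pairs form a coherent configuration (Chen and Ponomarenko, 2019). Explicitly:

- the diagonal and the edge relation are unions of color classes, and the transpose of a class is a class;
- the number of $z$ for which $(x,z)$ and $(z,y)$ lie in two prescribed classes depends only on the class of $(x,y)$;
- all these *intersection numbers* are determined by the color of any one pair.

The diagonal classes partition $V$ into *fibers*. Each class is a biregular relation between two fibers.

For a vertex $s$, partition $V$ by the class of $(s,v)$. This partition is equitable and has $\{s\}$ as a cell. For $t\neq s$, let
$$\ell(s,t)=\max\big\{|h(s)|/\|\nabla h\|:\ h\not\equiv0,\ h=0\text{ on the cell containing }t\big\}.$$
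Clearly $\ell(s,t)\le d_p(s,t)$. By Lemma A.1, we may take $h$ constant on cells, so the color of $(s,t)$ determines $\ell:=\max\{\ell(s,t),\ell(t,s)\}$. It suffices to prove
$$|f(s)-f(t)|\le514\,\ell\quad\text{whenever }\|\nabla f\|=1.\tag{6}$$
The chaining below is in the spirit of Garsia, Rodemich and Rumsey (1970). It uses iterated averages over balls, as in Bednorz (2006).

**An invariant pseudometric.** Fix such an $f$ with $f(s)\ne f(t)$. Let $\delta(x,y)^q$ be the mean of $|f(x')-f(y')|^q$ over all $(x',y')$ in the class of $(x,y)$.

Given $x,y,z$, choose a uniformly random triple whose three pairs lie in the same three classes. Each of its pairs is uniform in its class, so Minkowski's inequality shows that $\delta$ is a pseudometric. Moreover,
$$\sum_{uv\in E}\delta(u,v)^q=1,\qquad\delta_0:=\delta(s,t)>0.$$

Let $B(x,r)=\{v:\delta(x,v)<r\}$, and let $\mu_Z$ be the uniform probability measure on a fiber $Z$. For fibers $X,Z$ and any $x\in X$ and $z\in Z$, biregularity gives
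$$\mu_Z(B(x,r))=\mu_X(B(z,r))=:\omega_{XZ}(r).$$
The relation $\delta<r$ is a union of classes. Therefore
$$\iint_{\delta(x,z)<r}|f(x)-f(z)|^q\,d\mu_X(x)\,d\mu_Z(z)\le r^q\omega_{XZ}(r).\tag{7}$$

**Lemma A.2 (cutoff).** *For $0<r\le\delta_0$ and any $F:V\to\mathbb R$,*
$$|F(s)|\le\ell\Big(\|\nabla F\|+\frac2r\max_Z\big\|F\,1_{B(s,r)}\big\|_{L^q(\mu_Z)}\Big).$$

*Proof.* Put $\phi=\max\{0,1-\delta(s,\cdot)/r\}$ and $h=\phi F$. Then $h$ vanishes on the cell containing $t$, so $|F(s)|\le\ell\|\nabla h\|$. For an edge $uv$ with $\phi(u)\ge\phi(v)$,
$$|h(u)-h(v)|\le|F(u)-F(v)|+|F(u)|\,1_{B(s,r)}(u)\,\delta(u,v)/r.$$
The weight $\sum_{v\sim u}\delta(u,v)^q$ of a vertex $u$ is constant on fibers, and the weights sum to 2. Minkowski's inequality and $2^{1/q}\le2$ finish the proof. ∎

**Lemma A.3 (spreading).** *Let $\nu$ be a probability measure on a fiber $Z$ with density at most $1/\sigma$ relative to $\mu_Z$, and suppose $\omega_{XZ}(r)>0$. Obtain $\nu'$ by moving each $z$ to a uniform point of $X\cap B(z,r)$. Then $\nu'$ has density at most $1/\omega_{XZ}(r)$ relative to $\mu_X$, and $|\nu(f)-\nu'(f)|\le r\sigma^{-1/q}$.*

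*Proof.* The measure $\nu'$ is a mixture of measures with that density bound. By Jensen's inequality, $|\nu(f)-\nu'(f)|^q$ is at most the left side of (7) divided by $\sigma\,\omega_{XZ}(r)$. ∎

From now on, $X$ is the fiber of $s$. Write $\omega=\omega_{XX}$ and $a(r)=r\,\omega(r)^{-1/q}$. If a fiber $Z$ meets $B(s,r)$, the triangle inequality gives $\omega_{XZ}(r')\le\omega(r+r')$.

**Step 1: two consequences of the cutoff.** Taking $F\equiv1$ in Lemma A.2 gives $1\le(2\ell/r)\,\omega(2r)^{1/q}$. Hence
$$a(r)\le4\ell\qquad(0<r\le2\delta_0).\tag{8}$$

Next, let $f_r$ be the mean of $f$ on $X\cap B(s,r)$. For a fiber $Z$ meeting this ball, Jensen's inequality and (7) give
$$\int_{B(s,r)}|f-f_r|^q\,d\mu_Z\le\frac{(2r)^q\omega_{XZ}(2r)}{\omega(r)}\le(2r)^q\frac{\omega(3r)}{\omega(r)}.$$
Taking $F=f-f_r$ in Lemma A.2, we obtain
$$|f(s)-f_r|\le\ell\Big(1+4\big(\omega(3r)/\omega(r)\big)^{1/q}\Big)\qquad(0<r\le\delta_0).\tag{9}$$

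**Step 2: from each terminal to scale $\delta_0$.** Put $r_j=3^j\delta_0$. Let $i\le0$ be the largest index with $\omega(r_{i+1})\le6^q\omega(r_i)$. It exists because $\omega$ is constant near 0. By (9), $|f(s)-f_{r_i}|\le25\ell$.

Start with the uniform measure on $X\cap B(s,r_i)$ and spread it within $X$ using the radii $r_{i+1},\dots,r_0$ in turn. For $i<j\le0$, we have $a(r_{j+1})<a(r_j)/2$. By Lemma A.3 and (8), the mean of $f$ changes by at most
$$3\sum_{j=i}^{-1}a(r_j)\le3(4\ell+8\ell)=36\ell.$$
We obtain a measure $\nu_s$ on $X\cap B(s,\frac32\delta_0)$, with density at most $1/\omega(\delta_0)$, such that $|f(s)-\nu_s(f)|\le61\ell$.

Exchanging $s$ and $t$ gives an analogous measure on the fiber $Y$ of $t$. Spread that measure into $X$ with radius $2\delta_0$, and call the result $\nu_t$. By Lemma A.3 and the analogue of (8) for $Y$, this changes the mean by at most $8\ell$. So $|f(t)-\nu_t(f)|\le69\ell$.

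Since $B(s,\delta_0)\subseteq B(t,2\delta_0)$, the density of $\nu_t$ is also at most $1/\omega(\delta_0)$. Any point in the support of $\nu_s$ is at distance less than $(\frac32+1+\frac32+2)\delta_0=6\delta_0$ from any point in the support of $\nu_t$.

**Step 3: joining the two measures.** Put $\rho_j=6^j\delta_0$. Let $k\ge0$ be the least index with $\omega(\rho_{k+1})\le12^q\omega(\rho_k)$. It exists because $\omega\le1$. By (8), $a(\rho_j)\le4\ell\,2^{-j}$ for $0\le j\le k$.

Spread both measures within $X$ using the radii $\rho_1,\dots,\rho_k$. Each mean changes by at most $6\sum_{j<k}a(\rho_j)\le48\ell$. Both resulting measures have density at most $1/\omega(\rho_k)$. Distances between their supports are less than $\rho_1+2(\rho_1+\dots+\rho_k)\le\rho_{k+1}$.

Apply Jensen's inequality to the product of the two measures and use (7). Their means differ by at most
$$\rho_{k+1}\Big(\frac{\omega(\rho_{k+1})}{\omega(\rho_k)^2}\Big)^{1/q}\le72\,a(\rho_k)\le288\ell.$$
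The errors sum to $(61+69+2\cdot48+288)\ell=514\ell$, which proves (6). ∎

### A.5 Proof of Theorem 6.1

The comparison in the next lemma is of the kind used by D. Zhang (2021) to prove monotonicity of $q$-eigenvalues. We need its equality case.

**Lemma A.4.** *Let $\mu$ be the largest Laplacian eigenvalue of a connected graph if $q>2$, and the smallest positive one if $1<q<2$. Every positive $q$-eigenvalue is at most $2^{q-2}\mu$ in the first case and at least $2^{q-2}\mu$ in the second. In both cases, $2^{q-2}\mu$ is a $q$-eigenvalue if and only if $L$ has a $\pm1$ eigenvector for $\mu$.*

*Proof.* For a $\pm1$ vector $f$, the left side of the eigenvalue equation equals $2^{q-2}(Lf)(u)$. This proves the "if" direction.

For $a>b$, we have $a^{\langle q/2\rangle}-b^{\langle q/2\rangle}=\int_b^a\frac q2|x|^{q/2-1}dx$. Among intervals of a given length, the centered one uniquely minimizes this integral if $q>2$ and uniquely maximizes it if $q<2$. Therefore
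$$|a-b|^q\le2^{q-2}\big(a^{\langle q/2\rangle}-b^{\langle q/2\rangle}\big)^2\tag{10}$$
for $q>2$, and the reverse inequality holds for $q<2$. In both cases, equality requires $|a|=|b|$.

Let $f$ be a $q$-eigenvector with eigenvalue $\lambda>0$. Multiplying the equation by $f(u)$ and summing gives $\mathcal E_q(f)=\lambda\|f\|_q^q$. If $q>2$, put $g=f^{\langle q/2\rangle}$. Then
$$\lambda\|f\|_q^q\le2^{q-2}\mathcal E_2(g)\le2^{q-2}\mu\|f\|_q^q.$$

If $q<2$, summing the equation gives $\sum_uf(u)^{\langle q-1\rangle}=0$. So $\|f-c\|_q\ge\|f\|_q$ for every constant $c$. Choose $c$ so that $g=(f-c)^{\langle q/2\rangle}$ has sum zero. Then
$$\lambda\|f\|_q^q\ge2^{q-2}\mathcal E_2(g)\ge2^{q-2}\mu\|f-c\|_q^q\ge2^{q-2}\mu\|f\|_q^q.$$

In either case, $\lambda=2^{q-2}\mu$ forces $Lg=\mu g$ and equality in (10) on every edge. By connectivity, $|g|$ is then a nonzero constant. ∎

**The base graph.** For all large even $N$, there are connected cubic graphs on $N$ vertices with edge expansion at least an absolute constant (Bollobás, 1988). Such graphs have treewidth $\Omega(N)$ (Grohe and Marx, 2009). Take $N\equiv2\pmod4$ and let $F$ be the line graph of one of them.

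Then $F$ is connected and 4-regular, and it has an odd number of vertices. As a line graph, it has least adjacency eigenvalue at least $-2$. Replacing each vertex of $F$ by its two endpoints turns a tree decomposition of $F$ into one of the cubic graph, so $F$ also has treewidth $\Omega(N)$. Choose $N=O(k)$ so that this treewidth is at least $k$.

**The graphs.** We use the construction of Fürer (2001), with each gadget made into a clique. Given $\tau:V_F\to\{\pm1\}$, the vertices are the pairs $(x,a)$, where $a$ assigns signs with product $\tau(x)$ to the four edges at $x$. Distinct vertices $(x,a)$ and $(y,b)$ are adjacent if $x=y$, or if $e=xy$ is an edge of $F$ and $a_e=b_e$.

The graph has $n=8|V_F|>28$ vertices and degree $7+4\cdot4=23$. Let $G$ use $\tau\equiv-1$. Let $H$ use the function $\tau'$ that differs from $\tau$ at one vertex.

These graphs are $k$-WL-equivalent by the usual argument. Since $F$ has treewidth at least $k$, a robber evades $k$ cops on $F$ (Seymour and Thomas, 1993). Place the cops under the pebbles. Duplicator maintains edge signs $\varepsilon$ such that $\prod_{e\ni x}\varepsilon_e=\tau(x)\tau'(x)$ fails exactly at the robber's vertex.

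When a pebble is lifted, consider each possible new position $x$ of its cop. Flip $\varepsilon$ along the robber's escape path for that move, and map the gadget at $x$ by $a\mapsto\varepsilon a$. These maps together form a bijection. Each path avoids the remaining cops, so the pebbled vertices always define a partial isomorphism.

**The extreme eigenspace.** Let $1_x$ be the indicator of the gadget at $x$. Let $\chi_{x,e}$ equal $a_e$ on that gadget and 0 elsewhere. All these vectors are mutually orthogonal. The adjacency block for $e=xy$ is $\frac12(1_x1_y^\top+\chi_{x,e}\chi_{y,e}^\top)$. Hence
$$(A+I)1_x=8\cdot1_x+4\sum_{y\sim x}1_y,\qquad(A+I)\chi_{x,e}=4\chi_{y,e},$$
and $A+I$ vanishes on the orthogonal complement of these vectors.

Since $8I+4A_F$ is positive semidefinite, the least eigenvalue of $A$ is $-5$. So the largest Laplacian eigenvalue is 28, and its eigenspace consists of the vectors
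$$f=\sum_x\sum_{e\ni x}c_{x,e}\chi_{x,e}\qquad\text{with }c_{x,e}=-c_{y,e}\text{ for }e=xy.\tag{11}$$
The complement has Laplacian $nI-J-L$. Its least eigenvalue on vectors of sum zero is $n-28>0$, with the same eigenspace. In particular, the complement is connected.

**Sign vectors.** Consider a gadget with sign $\sigma$ and coefficients $c_1,\dots,c_4$. Expanding with $a_1a_2a_3a_4=\sigma$ shows that $f^2=1$ on the gadget exactly when
$$\textstyle\sum_ic_i^2=1,\qquad c_1c_2+\sigma c_3c_4=c_1c_3+\sigma c_2c_4=c_1c_4+\sigma c_2c_3=0.$$
There are two kinds of solutions. In the first, exactly one coefficient is nonzero. In the second, all four are $\pm\frac12$, and the product of their signs is $-\sigma$.

By (11) and connectivity, a $\pm1$ eigenvector uses the same kind at every gadget. The first kind would define a perfect matching of $F$, which is impossible because $|V_F|$ is odd. The second kind corresponds to an orientation of $F$, with $e$ directed away from $x$ when $c_{x,e}<0$. The condition is that the outdegree is even exactly at the gadgets with sign $-1$.

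For $G$, an Eulerian orientation satisfies this condition. For $H$, exactly one outdegree would be odd. This is impossible because the outdegrees sum to $|E_F|=2|V_F|$.

Thus the eigenspace (11) contains a $\pm1$ vector for $G$ and none for $H$. Applying Lemma A.4 to the two graphs proves (a), and applying it to their complements proves (b). ∎
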